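# On the co-derivative of normal cone mappings to semi-infinite inequality systems with one-dimensional index sets

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C34, 90C31, 49J53.

*Key words and phrases.* Mordukhovich co-derivative, normal cone mapping, semi-infinite programming, nonnegative polynomials, strong regularity.

## Abstract

We calculate the co-derivative of the normal cone mapping to a system $F(x,t)\le 0$ $(t\in T)$ in $\mathbb R^n$, where $F$ is $C^\infty$ and $T$ is a finite union of compact intervals. The formula is exact and involves only derivatives of $F$ at the active indices. It assumes that these indices are zeros of finite order and that a linear independence condition of Hermite type holds. Neither the reduction ansatz nor strict complementarity is needed. After adding to $F$ almost any polynomial in $t$ of degree at most $2n+1$, both assumptions hold at every feasible point.

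Under the same assumptions, we characterize tilt stability and show that the Aubin property and strong regularity of variational conditions are equivalent to a sign condition on finitely many determinants. For the Karush–Kuhn–Tucker system, with the constraint perturbed by all polynomials up to a sufficiently high degree, the last equivalence holds under the finite order assumption alone.

## 1 Introduction

Criteria for the Lipschitz stability of a variational condition over a set $C$, and stationarity conditions for problems constrained by it, become explicit once the co-derivative $D^*N_C$ of the normal cone mapping is known. For finitely many inequalities with independent gradients, it is given by a transformation formula of Mordukhovich and Outrata [13]. Exact formulae for nonregular sets are available for polyhedra [3, 7], the second-order cone [14] and the semidefinite cone [2]. Gfrerer and Outrata [4] treat finite systems under 2-regularity assumptions. Henrion, Outrata and Surowiec [6] observed that the nonregularity of a system can sometimes be moved into a simpler image set. The transformation formula then stays exact, and what remains is to calculate the co-derivative for the image set. Their image sets are polyhedral.

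We carry out this programme for semi-infinite systems
$$C=\{x\in\mathbb R^n\mid F(x,t)\le 0\ \ \forall t\in T\}\tag{1}$$
with a one-dimensional index set, as they occur in Chebyshev approximation and filter design. The usual second-order theory of such systems rests on the *reduction ansatz*: each active index is a nondegenerate maximizer of $F(\bar x,\cdot)$, so that (1) is locally a finite system (see [8, 1], and [18] for strong stability).

Degenerate indices, however, cannot be removed by perturbing the data. They appear wherever several contact points merge. The resulting generic singularities have been studied with the tools of singularity theory [11], and along one-parameter families of programs in [10]. At these points $C$ need not be $C^2$-cone reducible, so the equivalence of the Aubin property and strong regularity established in [12] does not apply. General criteria such as those of [5] are expressed through second-order objects of the outer function, which still have to be calculated. To our knowledge, no exact co-derivative formula has been given for degenerate indices of arbitrary order.

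The appropriate image sets are sets of nonnegative monic polynomials. This reduction and its genericity are classical ideas (cf. [11]). Our main contribution is the co-derivative for these sets, in every degree (Theorem 3.2). Although many contact configurations accumulate at a degenerate point, the answer is a single one-parameter family of linear subspaces, with one sign restriction.

This gives an exact formula for (1) at points where the active indices have finite order and a Hermite-type independence condition holds (Theorem 3.3). Generically, this covers all feasible points (Proposition 3.3). In the last part we extend the stability theorems of Robinson [16] and of Dontchev and Rockafellar [3] to this setting (Theorem 3.4) and characterize tilt stability. Zeros of infinite order are not treated. Two auxiliary results are proved in the appendix.

## 2 Notation and tools from variational analysis

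We write $\hat N_\Lambda$ and $N_\Lambda$ for the Fréchet and the Mordukhovich normal cone to a closed set $\Lambda$; see [17]. For a multifunction $\Psi$ and $(x,v)\in\operatorname{gph}\Psi$, the *co-derivative* is
$$D^*\Psi(x,v)(h)=\{x^*\mid (x^*,-h)\in N_{\operatorname{gph}\Psi}(x,v)\}.$$
The graph of the *strict derivative* $D_*\Psi(x,v)$ consists of all limits of
$$\varepsilon_\nu^{-1}\big((x^\nu,v^\nu)-(\tilde x^\nu,\tilde v^\nu)\big),$$
where $\varepsilon_\nu\downarrow0$ and both points tend to $(x,v)$ in $\operatorname{gph}\Psi$. This graph is symmetric about the origin.

The graphs of both derivatives are outer semicontinuous in $(x,v)$. The co-derivative of a Cartesian product of multifunctions is the product of the co-derivatives. For strict derivatives, the inclusion "$\subseteq$" holds.

A multifunction $S$ with locally closed graph has the Aubin property at $(\bar y,\bar x)$ if and only if $D^*S(\bar y,\bar x)(0)=\{0\}$ ([17], Theorem 9.40). The condition $D_*S(\bar y,\bar x)(0)=\{0\}$ means that $\|x-\tilde x\|\le L\|y-\tilde y\|$ for some $L$ and all points $(y,x)$, $(\tilde y,\tilde x)$ of the graph near $(\bar y,\bar x)$. Together, the two conditions imply that $S$ has a single-valued Lipschitz localization around $(\bar y,\bar x)$. We refer to this property as *strong regularity*. It implies the Aubin property.

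The following general inclusion may well be known. A short proof is given in the appendix.

**Lemma 2.1.** *If $P\subseteq\mathbb R^m$ is closed and convex, then $\operatorname{gph}D^*N_P(b,\mu)\subseteq\operatorname{gph}D_*N_P(b,\mu)$ for all $(b,\mu)\in\operatorname{gph}N_P$.*

## 3 Co-derivative formulae for semi-infinite systems

### 3.1 Regular constraint systems

We use the following result ([13], Theorem 3.4; [6], Theorem 3.1).

**Theorem 3.1.** *Let $C=\Phi^{-1}(P)$, where $P$ is closed, $\Phi$ is $C^2$ and $\nabla\Phi(\bar x)$ is surjective. Let $\bar\mu\in N_P(\Phi(\bar x))$ and $\bar v=\nabla\Phi(\bar x)^T\bar\mu$. Then*
$$D^*N_C(\bar x,\bar v)(h)=\nabla^2\langle\bar\mu,\Phi\rangle(\bar x)h+\nabla\Phi(\bar x)^TD^*N_P(\Phi(\bar x),\bar\mu)(\nabla\Phi(\bar x)h).\tag{2}$$

Formula (2) also holds with $D_*$ in place of $D^*$. Indeed, complete $\Phi$ to a local $C^2$-diffeomorphism $\Psi$. Then $(x,v)\mapsto(\Psi(x),\nabla\Psi(x)^{-T}v)$ is a $C^1$-diffeomorphism which locally maps $\operatorname{gph}N_C$ onto the graph of the normal cone mapping to $P\times\mathbb R^{n-m}$, where $P\subseteq\mathbb R^m$. Its derivative transports the strict derivatives.

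For finite regular systems, (2) is combined with
$$D^*N_{\mathbb R_-}(0,\lambda)(w)=\begin{cases}\mathbb R& w=0,\\ \mathbb R_+&\lambda=0,\ w>0,\\ \{0\}&\lambda=0,\ w<0,\\ \emptyset&\lambda>0,\ w\ne0.\end{cases}\tag{3}$$
Our next task is to find the counterpart of (3) for a contact of arbitrary order.

### 3.2 Nonregular constraint systems – polynomial image sets

Let $J=\mathbb R$ or $J=\mathbb R_+$. Let $m\ge1$ be an integer, even if $J=\mathbb R$, and put $k:=\lceil m/2\rceil$. We identify $b\in\mathbb R^m$ with the polynomial $b(t)=\sum_{i=0}^{m-1}b_it^i$, and a dual vector $\eta\in\mathbb R^m$ with the functional given by $\eta(t^i)=\eta_i$. We write $\delta_\tau(g)=g(\tau)$ and $\delta'_\tau(g)=g'(\tau)$. Define
$$P:=\{b\in\mathbb R^m\mid p_b(t):=t^m-b(t)\ge0\ \ \forall t\in J\}.\tag{4}$$

This is the zero sublevel set of the finite convex function $b\mapsto\max_{t\in J}(b(t)-t^m)$, and Slater's condition holds. Hence $N_P(b)$ consists of the measures
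$$\mu=\sum_\tau\lambda_\tau\delta_\tau,\qquad\lambda_\tau\ge0,$$
where $\tau$ runs through the zeros of $p_b$ in $J$. There are at most $m$ zeros, so the measure is determined by $b$ and its first $m$ moments. In particular, $N_P(0)=\mathbb R_+\delta_0$.

For $m=1$ we have $P=\mathbb R_-$. For $J=\mathbb R$ and $m\ge4$, the set $P$ is not $C^2$-cone reducible at $0$. Otherwise its boundary would be smooth there, because $N_P(0)$ is a ray. But points with two-dimensional normal cones accumulate at $0$.

For $\sigma\in[0,m]$ put $\theta_i(\sigma):=\min\{1,\max\{0,\sigma-i\}\}$ and
$$L(\sigma):=\{(w,\eta)\in\mathbb R^m\times\mathbb R^m\mid\theta_i(\sigma)w_i=(1-\theta_i(\sigma))\eta_i,\ \ i=0,\dots,m-1\}.$$
If $\sigma=d+\gamma/(1+\gamma)$ with an integer $d$ and $\gamma\ge0$, these equations read
$$w_i=0\quad(i<d),\qquad\eta_d=\gamma w_d,\qquad\eta_i=0\quad(i>d).\tag{5}$$

Given $\lambda\ge0$ and $c>0$, define
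$$\bar\gamma:=\begin{cases}\lambda/(2c)&m\text{ even},\\0&m\text{ odd},\end{cases}\qquad\qquad \ell:=\begin{cases}0&\lambda=0,\\1&\lambda>0,\ J=\mathbb R_+,\\2&\lambda>0,\ J=\mathbb R,\end{cases}$$
and
$$\overline\sigma:=k+\frac{\bar\gamma}{1+\bar\gamma},\qquad\underline\sigma:=\min\{\ell,\overline\sigma\},\qquad\Sigma:=[\underline\sigma,\overline\sigma].$$
The *breakpoints* of $\Sigma$ are its endpoints and the integers it contains. Let
$$L^*(\sigma):=\begin{cases}\{(w,\eta)\in L(\sigma)\mid w_\ell\ge0\}&\text{if }\ell<\sigma<\min\{\ell+1,\overline\sigma\},\\L(\sigma)&\text{otherwise},\end{cases}$$
and finally
$$\mathcal S:=\bigcup_{\sigma\in\Sigma}L(\sigma),\qquad\mathcal S^*:=\bigcup_{\sigma\in\Sigma}L^*(\sigma).\tag{6}$$
Note that $L^*(\sigma)=L(\sigma)$ at breakpoints and that $\mathcal S=\mathcal S^*\cup(-\mathcal S^*)$. In this subsection $c=1$.

**Theorem 3.2.** *For the set (4) and every $\lambda\ge0$,*
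$$\operatorname{gph}D^*N_P(0,\lambda\delta_0)=\mathcal S^*,\qquad\operatorname{gph}D_*N_P(0,\lambda\delta_0)=\mathcal S.$$

For $m=1$, the first identity is (3).

Another elementary case is $J=\mathbb R$, $m=2$, $\lambda>0$. Here the graph of $N_P$ is locally the manifold of pairs $(2\tau t-\tau^2,\lambda'\delta_\tau)$. Its tangent space is $L(\overline\sigma)$, and its normal space consists of the $(\eta,-w)$ with $(w,\eta)\in L(\overline\sigma)$. This proves the theorem in that case, which we exclude for the rest of the proof. Thus $\underline\sigma=\ell\le k$.

The upper estimate rests on one observation: the product of a primal increment and the corresponding dual increment is a nonnegative measure.

**Proposition 3.1.** $\operatorname{gph}D_*N_P(0,\lambda\delta_0)\subseteq\mathcal S$.

*Proof.* Let $(b,\mu)$ and $(\tilde b,\tilde\mu)$ be sequences in $\operatorname{gph}N_P$ tending to $(0,\lambda\delta_0)$; we suppress their index $\nu$. Suppose that $\varepsilon\downarrow0$ and
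$$w^\nu:=(b-\tilde b)/\varepsilon\to w,\qquad\eta^\nu:=(\mu-\tilde\mu)/\varepsilon\to\eta\quad\text{in }\mathbb R^m.$$
Put $p:=p_b$ and $\tilde p:=p_{\tilde b}$. All roots of $p$ and $\tilde p$ tend to $0$, and the masses of $\mu$ and $\tilde\mu$ tend to $\lambda$. As a signed measure, $\eta^\nu$ acts on polynomials of any degree.

Since $p\mu=\tilde p\tilde\mu=0$, we have
$$w^\nu\eta^\nu=\varepsilon^{-2}(\tilde p\,\mu+p\,\tilde\mu)\ge0.$$
The mass of this measure tends to $\kappa:=\langle\eta,w\rangle$, and its support shrinks to $0$. Hence $\kappa\ge0$ and
$$\eta^\nu(w^\nu g)\to\kappa\,g(0)\quad\text{for every polynomial }g.\tag{7}$$
The set $\mathcal S$ is symmetric, so we may exchange the two sequences. Passing to a subsequence, we may therefore assume that
$$\varepsilon^{-2}\int p\,d\tilde\mu\le\kappa/2+o(1).\tag{8}$$

*Upper bound for $\sigma$.* Since $p\ge0$ on $J$, it factors as
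$$p=\prod_i\big((t-\alpha_i)^2+\beta_i^2\big)\prod_{i=1}^e(t+\zeta_i),\qquad\zeta_i\ge0,$$
with $e=0$ if $J=\mathbb R$. The polynomial $\pi:=t^{\lceil e/2\rceil}\prod_i(t-\alpha_i)$ is monic of degree $k$. It tends to $t^k$ and satisfies $\pi^2\le t^{2k-m}p$ on $J$. In particular, it vanishes on the support of $\mu$. By the Cauchy–Schwarz inequality,
$$\eta^\nu(\pi g)^2=\varepsilon^{-2}\Big(\int\pi g\,d\tilde\mu\Big)^2\le\int t^{2k-m}g^2\,d\tilde\mu\cdot\varepsilon^{-2}\int p\,d\tilde\mu .$$

For $i\ge k$, divide $t^i=\pi g^\nu+r^\nu$ with $\deg r^\nu<k$. Then $g^\nu\to t^{i-k}$ and $r^\nu\to0$. Using (8), we obtain
$$\limsup\eta^\nu(t^k)^2\le\bar\gamma\kappa,\qquad\eta^\nu(t^i)\to0\quad(i>k).\tag{9}$$
Thus all moments of $\eta^\nu$ converge to those of $\eta$ if we set $\eta_i:=0$ for $i\ge m$. Now (7) gives $\eta(t^iw)=0$ for all $i\ge1$.

Let $d$ be the smallest index with $w_d\ne0$, and $d'$ the largest index with $\eta_{d'}\neq0$. Put $d=\infty$ if $w=0$ and $d'=-\infty$ if $\eta=0$. By (9), $d'\le k$. If $d'>d$, then $\eta(t^{d'-d}w)=\eta_{d'}w_d\ne0$, which is impossible. Two cases remain.

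- If $d'=d$, then $\kappa=\eta_dw_d>0$, and (5) holds with $\gamma=\eta_d/w_d>0$. If moreover $d=k$, then (9) gives $\gamma\le\bar\gamma$.
- If $d'<d$, then $\kappa=0$, so $\eta_k=0$ by (9). Hence $(w,\eta)\in L(\min\{d,k\})$.

In both cases $(w,\eta)\in L(\sigma)$ for some $\sigma$ with $\min\{d,k\}\le\sigma\le\overline\sigma$.

*Lower bound for $\sigma$.* It remains to show that $d\ge\ell$, so let $\lambda>0$. By (8), $\tilde\mu$ has an atom $\tau$ with $p(\tau)\le K\varepsilon^2$, for a constant $K$. Hence $w^\nu(\tau)=-p(\tau)/\varepsilon\to0$, and $w_0=0$.

If $J=\mathbb R$, then $m\ge4$, and $p''$ tends to zero uniformly on shrinking neighbourhoods of $0$. For every fixed $a>0$,
$$0\le p(\tau\pm a\varepsilon)\le K\varepsilon^2\pm a\varepsilon p'(\tau)+o(\varepsilon^2).$$
Thus $\limsup|p'(\tau)|/\varepsilon\le K/a$ for all $a$, that is, $p'(\tau)=o(\varepsilon)$. Since $\tilde p'(\tau)=0$, we get $(w^\nu)'(\tau)\to0$, and so $w_1=0$. □

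**Proposition 3.2.** $\operatorname{gph}D^*N_P(0,\lambda\delta_0)\subseteq\mathcal S^*$.

*Proof.* By Lemma 2.1 and Proposition 3.1, we only have to exclude pairs $(w,\eta)$ which satisfy (5) with $d=\ell<\overline\sigma$ and
$$w_\ell<0,\qquad\gamma>0,\qquad\gamma<\bar\gamma\ \text{ if }\ell=k.$$
Suppose that such a pair is a limit of pairs $(w^\nu,\eta^\nu)$, where $(\eta^\nu,-w^\nu)$ is a Fréchet normal to $\operatorname{gph}N_P$ at $(b,\mu)\to(0,\lambda\delta_0)$. Then
$$\eta^\nu(\dot b)\le\dot\mu(w^\nu)\tag{10}$$
for every tangent direction $(\dot b,\dot\mu)$ to the graph at $(b,\mu)$.

Varying the masses of the atoms shows that $w^\nu$ vanishes on the support of $\mu$. The $\ell$-th derivative of $w^\nu$ has no zero near $0$. By Rolle's theorem, $\mu$ has at most $\ell$ atoms. After passing to a subsequence, one of the following two cases occurs for all $\nu$.

*Case 1: $\ell\ge1$, and $\mu$ has $\ell$ atoms in the interior of $J$.* Let $\omega$ be the monic polynomial of degree $\ell$ with these roots. Write $p_b=\omega^2r$ and $w^\nu=\omega u$. For small $|a|$, replace $\omega$ by $\omega-a$ and move the atoms along with the roots. This gives a curve in the graph, along which an atom $\tau$ has velocity $1/\omega'(\tau)$ at $a=0$. Therefore $\dot b=2\omega r$ and $\dot\mu(w^\nu)=\int u\,d\mu$. Both signs of $a$ are admissible, so (10) is an equality. In the limit,
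$$2\eta_{m-\ell}=\lambda w_\ell .$$
If $m>2\ell$, the left-hand side vanishes by (5), a contradiction. If $m=2\ell$, then $\ell=k$ and $\gamma=\lambda/2=\bar\gamma$, again a contradiction.

*Case 2: all other configurations.* Here $\ell=0$ and $\mu=0$; or $\ell=1$ and the only atom is $0$; or $\ell=2$ and there is a single atom $\tau$. Put $g=1$, $g=t$ or $g=(t-\tau)^2$, respectively. Then $g\ge0$ on $J$ and $g$ vanishes on the support of $\mu$. Hence $(-g,0)$ is tangent to the graph, and (10) gives $\eta^\nu(g)\ge0$. In the limit $\eta_\ell\ge0$, whereas $\eta_\ell=\gamma w_\ell<0$. □

*Proof of Theorem 3.2.* The inclusion $\mathcal S^*\subseteq\operatorname{gph}D^*N_P(0,\lambda\delta_0)$ is Lemma 3.2 in the appendix. With Proposition 3.2, it gives the first identity. By Lemma 2.1 and symmetry, the graph of the strict derivative contains $\mathcal S^*\cup(-\mathcal S^*)=\mathcal S$. Proposition 3.1 gives the reverse inclusion. □

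### 3.3 Nonregular constraint systems – the general formula

We return to (1). From now on, $T\subseteq\mathbb R$ is a finite union of disjoint compact intervals of positive length, and $F$ is $C^\infty$ on a neighbourhood of $\mathbb R^n\times T$. Several constraint functions can be placed on different intervals. An ordinary constraint $g(x)\le0$ can be written as $g(x)-t\le0$ on $[0,1]$.

Fix $\bar x\in C$ and assume:

**(FO)** Every zero of $F(\bar x,\cdot)$ in $T$ has finite order.

Then there are finitely many active indices $t_1,\dots,t_s$. Put $o_j=-1$ if $t_j$ is a right endpoint, and $o_j=1$ otherwise. Define $m_j$, $c_j>0$ and $a_{ji}\in\mathbb R^n$ by
$$F(\bar x,t_j+o_jt)=-c_jt^{m_j}+O(t^{m_j+1}),\qquad\nabla_xF(\bar x,t_j+o_jt)=\sum_{i<m_j}a_{ji}t^i+O(t^{m_j}).$$
Let $A_j$ be the matrix with rows $a_{j0},\dots,a_{j,m_j-1}$. Put $J_j=\mathbb R$ for an interior index and $J_j=\mathbb R_+$ for an endpoint. The *Hermite linear independence constraint qualification* is:

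**(HLICQ)** The vectors $a_{ji}$ $(j=1,\dots,s)$, with $0\le i\le m_j-2$ for interior indices and $0\le i\le m_j-1$ for endpoints, are linearly independent.

Under the reduction ansatz, $m_j=2$ at interior indices and $m_j=1$ at endpoints. In that case (HLICQ) is the usual LICQ.

Given multipliers $\lambda_j\ge0$, put
$$H:=\sum_j\lambda_j\nabla^2_{xx}F(\bar x,t_j).$$
Let $k_j,\Sigma_j,\mathcal S_j,\mathcal S_j^*$ be the objects of Section 3.2 for the data $(J_j,m_j,\lambda_j,c_j)$.

**Theorem 3.3.** *Assume (FO) and (HLICQ). For $x\in C$ near $\bar x$, the cone $N_C(x)$ is generated by the active gradients. For $\bar v=\sum_j\lambda_ja_{j0}$ with $\lambda_j\ge0$,*
$$D^*N_C(\bar x,\bar v)(h)=\Big\{Hh+\sum_jA_j^T\eta^j\ \Big|\ (A_jh,\eta^j)\in\mathcal S_j^*,\ \ j=1,\dots,s\Big\}.\tag{11}$$
*Moreover, $D_*N_C(\bar x,\bar v)(h)$ is contained in the set obtained from (11) by replacing each $\mathcal S_j^*$ with $\mathcal S_j$.*

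*Proof.* For each interior index introduce an additional variable $z_j$, and put $\tilde F_j(x,z,t):=F(x,t_j+z_j+t)$. For an endpoint put $\tilde F_j(x,z,t):=F(x,t_j+o_jt)$. By the Malgrange preparation theorem ([9], Theorem 7.5.5), near $(\bar x,0,0)$ we have
$$\tilde F_j(x,z,t)=U_j(x,z,t)\big(\Phi_j(x,z)(t)-t^{m_j}\big).\tag{12}$$
Here $U_j$ is smooth and positive with $U_j(\bar x,0,0)=c_j$, and $\Phi_j$ is a smooth map into $\mathbb R^{m_j}$ with $\Phi_j(\bar x,0)=0$.

Let $P_j$ be the set (4) for $(J_j,m_j)$, and let $\Phi=(\Phi_1,\dots,\Phi_s)$. For $(x,z)$ near $(\bar x,0)$, only indices near the $t_j$ can violate the constraint, and all roots of the polynomials in (12) are near $0$. Hence
$$x\in C\iff\Phi(x,z)\in P_1\times\dots\times P_s.\tag{13}$$

Let $V_j$ be the matrix of multiplication by $U_j(\bar x,0,\cdot)$ modulo $t^{m_j}$. It is lower triangular with diagonal entries $c_j$. Differentiating (12) in the direction $(h,\zeta)$ gives
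$$V_j\nabla\Phi_j(\bar x,0)(h,\zeta)=A_jh-m_jc_j\zeta_j\,t^{m_j-1},\tag{14}$$
where the last term is absent for endpoints. Thus (HLICQ) says precisely that $\nabla\Phi(\bar x,0)$ is surjective. The statement on $N_C(x)$ now follows from (12), (13) and the description of $N_{P_j}$. The multiplier corresponding to the normal $(\bar v,0)$ is $\bar\mu=(\lambda_jc_j\delta_0)_j$.

Apply Theorems 3.1 and 3.2 to (13) in the direction $(h,0)$. The set in (13) is the product of $C$ with the whole $z$-space. So the left-hand side of (2) is $D^*N_C(\bar x,\bar v)(h)\times\{0\}$, and it suffices to evaluate the $x$-component of the right-hand side.

For the second term of (2), substitute $(w,\eta)\mapsto(V_jw,V_j^{-T}\eta)$ in the $j$-th block, as suggested by (14). This maps the subspace (5) with parameters $(d,\gamma)$ onto the one with parameters $(d,\gamma/c_j^2)$, and it preserves the sign of $w_d$. For even $m_j$, the bound $\lambda_jc_j/2$ for $\gamma$ becomes $\lambda_j/(2c_j)$. We therefore obtain exactly the sets $\mathcal S_j^*$.

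For the first term, evaluate (12) at $t=0$. With derivatives taken in $(x,z)$ at $(\bar x,0)$,
$$\nabla^2\tilde F_j=c_j\nabla^2\Phi_{j0}+\nabla U_j\nabla\Phi_{j0}^T+\nabla\Phi_{j0}\nabla U_j^T .$$
This term matters only if $\lambda_j>0$. In that case $\underline\sigma_j\ge1$, so $\nabla\Phi_{j0}^T(h,0)=0$ and the component $\eta_0^j$ is free. The second summand thus vanishes on $(h,0)$, and the third is absorbed into $\eta^j_0$. This proves (11). The same calculation with $D_*$ proves the last assertion. □

The assumptions are generic in the following concrete sense.

**Proposition 3.3.** *For Lebesgue almost every polynomial $b$ of degree at most $2n+1$, the system $F(x,t)+b(t)\le0$ $(t\in T)$ satisfies (FO) and (HLICQ) at every feasible point.*

*Proof.* A *pattern* is a finite list of distinct indices $t_j$ with integers $m_j$. Each index is either a fixed endpoint with $m_j\ge1$, or a variable interior point with $m_j\ge2$. The *weight* of the pattern is $\sum_jm_j$ minus the number of interior indices. There are finitely many patterns of weight at most $n+1$, and each has $\sum_jm_j\le2n+2$.

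For such a pattern, the map
$$(x,(t_j),b)\mapsto\big(\partial_t^i(F+b)(x,t_j)\big)_{j,\ i<m_j}\tag{15}$$
is a submersion, by Hermite interpolation. By the parametric Sard theorem, for almost every fixed $b$, zero is a regular value of all these maps. For patterns of weight $n+1$ there are more equations than unknowns, so there are no solutions.

Consider a feasible point. Its interior active indices have order at least two. If some order were infinite, or the total weight exceeded $n$, then dropping indices and lowering orders would give a solution for a pattern of weight $n+1$. Hence (FO) holds and the actual pattern has weight at most $n$. For this pattern, the derivative of (15) with respect to an interior $t_j$ is nonzero only in the row $i=m_j-1$. Surjectivity of the derivative therefore implies (HLICQ). □

At a point satisfying (FO) and (HLICQ), the equations (15) are regular. By the implicit function theorem, every sufficiently close system has a nearby feasible point with the same orders $m_j$. In this sense, degenerate indices cannot be perturbed away.

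**Example 3.1.** Let $F(x,t)=x_0+x_1t+\dots+x_4t^4-t^6$ and $T=[-1,1]$. Take $\bar x=0$ and $\bar v=(1,0,0,0,0)$. The only active index is $0$, and it has order six. We have $H=0$, $\bar\gamma=1/2$ and $\Sigma=[2,10/3]$. By (11), $D^*N_C(\bar x,\bar v)(h)$ is empty unless $h_0=h_1=0$. In that case it equals
$$\begin{cases}\mathbb R^2\times\{0\}^3&h_2<0,\\ \mathbb R^2\times\mathbb R_+\times\{0\}^2&h_2>0,\\ \mathbb R^3\times\operatorname{conv}\{0,h_3/2\}\times\{0\}&h_2=0.\end{cases}$$

**Example 3.2.** Let $C$ be the cone of polynomials of degree less than $n$ that are nonnegative on $T$. At a nonzero $\bar x\in C$, the orders of the zeros add up to less than $n$. So (FO) holds, and (HLICQ) follows from Hermite interpolation. Formula (11), with $H=0$, therefore gives the co-derivative at every point of $C$ except the apex. Since $N_{C^\circ}=N_C^{-1}$, it also gives the co-derivative for the polar cone $C^\circ$, the negative of the moment cone, at every nonzero normal.

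**Remark 3.1.** The proof of Theorem 3.3 is local around each active index, so it also applies when $T$ is a circle. For higher-dimensional index sets, it applies at interior indices where $\nabla^2_{tt}F$ has corank at most one. One first maximizes over the nondegenerate index variables and then imposes (FO) and (HLICQ) on the resulting function. Higher corank is not covered.

### 3.4 Lipschitz stability

Let $f:\mathbb R^n\to\mathbb R^n$ be $C^1$. Assume (FO) and fix multipliers $\lambda_j\ge0$. Put
$$\bar y:=f(\bar x)+\sum_j\lambda_ja_{j0},\qquad M:=\nabla f(\bar x)+H,$$
and let $A$ be the matrix obtained by stacking the $A_j$. For $\sigma\in\Sigma_1\times\dots\times\Sigma_s$, let $\Theta$ be the diagonal matrix with entries $\theta_i(\sigma_j)$, and define
$$\Delta(\sigma):=\det\begin{pmatrix}M&A^T\\-\Theta A&I-\Theta\end{pmatrix}.$$

Call $\sigma$ a *vertex* if every $\sigma_j$ is a breakpoint of $\Sigma_j$. There are finitely many vertices. At a vertex, $\Delta(\sigma)$ is a positive multiple of
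$$\det\begin{pmatrix}M+\Gamma_\sigma&A_\sigma^T\\-A_\sigma&0\end{pmatrix},\qquad\Gamma_\sigma:=\sum_{j:\ \sigma_j\notin\mathbb Z}\frac{\lambda_j}{2c_j}\,a_{jk_j}a_{jk_j}^T,$$
where $A_\sigma$ has the rows $a_{ji}$ with $i<\lfloor\sigma_j\rfloor$. The relevant condition is one of coherent orientation, in the spirit of [16]:

**(CO)** The determinants $\Delta(\sigma)$ have the same nonzero sign at all vertices.

The next lemma plays the role of the equivalence between the critical face condition and coherent orientation in the polyhedral theory [3].

**Lemma 3.1.** *Each of the following statements is equivalent to (CO):*

1. *$M^Th+A^T\eta=0$ and $(A_jh,\eta^j)\in\mathcal S_j^*$ for all $j$ imply $(h,\eta)=0$.*
2. *$Mh+A^T\eta=0$ and $(A_jh,\eta^j)\in\mathcal S_j$ for all $j$ imply $(h,\eta)=0$.*

*Proof.* The kernel of the matrix defining $\Delta(\sigma)$ consists of the solutions of $Mh+A^T\eta=0$ with $(A_jh,\eta^j)\in L(\sigma_j)$ for all $j$. So statement 2 says that $\Delta$ has no zero on $\prod_j\Sigma_j$. The function $\Delta$ is continuous, and it is affine in each $\sigma_j$ between consecutive breakpoints. Hence statement 2 is equivalent to (CO).

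For any diagonal $\Theta$ with $I-\Theta$ invertible, the determinant equals
$$\det(I-\Theta)\,\det\big(M+A^T(I-\Theta)^{-1}\Theta A\big).$$
By continuity, $\Delta$ is therefore unchanged when $M$ is replaced by $M^T$. Since $\mathcal S_j^*\subseteq\mathcal S_j$, it follows that (CO) implies statement 1.

Conversely, assume statement 1. Then $\Delta\ne0$ at all vertices. If both signs occur, they occur at two adjacent vertices. So $\Delta$ vanishes at some $\sigma$ with only one coordinate that is not a breakpoint. At this $\sigma$, the sets $L^*(\sigma_j)$ impose at most one sign restriction. A nonzero kernel vector for $M^T$, or its negative, satisfies this restriction. This contradicts statement 1. □

We consider two solution mappings. The first is
$$S(y):=\{x\mid y\in f(x)+N_C(x)\}.$$
For the second, fix $N\ge\sum_jm_j$ and identify $\mathbb R^N$ with the polynomials of degree less than $N$. Let $\mathcal K(y,b)$ be the set of pairs $(x,\mu)$ such that
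$$F(x,\cdot)+b\le0\ \text{ on }T,\qquad y=f(x)+\int\nabla_xF(x,t)\,d\mu(t),$$
where $\mu$ is a nonnegative measure supported on finitely many zeros of $F(x,\cdot)+b$ in $T$. The measure is represented by its first $N$ moments. Thus $\mathcal K$ is the solution mapping of the perturbed Karush–Kuhn–Tucker system. Put $\bar\mu:=\sum_j\lambda_j\delta_{t_j}$.

**Theorem 3.4.** *Assume (FO).*

1. *The Aubin property of $\mathcal K$ at $((\bar y,0),(\bar x,\bar\mu))$, strong regularity of $\mathcal K$ at this point, and (CO) are equivalent.*
2. *If (HLICQ) holds, then the Aubin property of $S$ at $(\bar y,\bar x)$, strong regularity of $S$ at this point, and (CO) are equivalent.*

*Proof.* 1. Let $\mathcal C:=\{(x,b)\mid F(x,\cdot)+b\le0\text{ on }T\}$. At $(\bar x,0)$, the matrices $A_j$ of this system are replaced by $(A_j,E_j)$, where $E_jb$ lists the first $m_j$ Taylor coefficients of $b(t_j+o_jt)$. The stacked matrix $E$ is surjective by Hermite interpolation. So the enlarged system satisfies (HLICQ), and Theorem 3.3 applies to it. In particular, near the reference point,
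$$(x,\mu)\in\mathcal K(y,b)\iff(y-f(x),\mu)\in N_{\mathcal C}(x,b).$$

The co-derivative criterion for the Aubin property of $\mathcal K$ now reads
$$(-\nabla f(\bar x)^Th,\ b^*)\in D^*N_{\mathcal C}\big((\bar x,0),(\bar y-f(\bar x),\bar\mu)\big)(h,0)\ \Longrightarrow\ h=0,\ b^*=0.$$
By (11), the premise means that there is $\eta$ with
$$M^Th+A^T\eta=0,\qquad b^*=E^T\eta,\qquad(A_jh,\eta^j)\in\mathcal S_j^*\ \ \forall j.$$
As $E^T$ is injective, the criterion is statement 1 of Lemma 3.1. Thus the Aubin property is equivalent to (CO).

Similarly, let $(h,\dot\mu)$ belong to the strict derivative of $\mathcal K$ in the direction $0$. By Theorem 3.3, there is $\eta$ with $Mh+A^T\eta=0$, $\dot\mu=E^T\eta$ and $(A_jh,\eta^j)\in\mathcal S_j$ for all $j$. Under (CO), Lemma 3.1 gives $(h,\dot\mu)=0$. Together with the Aubin property, this yields strong regularity.

2. By Theorem 3.3, the two criteria for $S$ lead to the same two linear systems, except that only $h=0$ has to be concluded. If $h=0$, then $(0,\eta^j)\in\mathcal S_j$ forces $\eta^j_i=0$ for $i\ge k_j$. The vectors $a_{ji}$ with $i<k_j$ are independent by (HLICQ), so $A^T\eta=0$ gives $\eta=0$. Lemma 3.1 therefore applies as before. □

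Condition (CO) contains its own constraint qualification. At the vertex $(\overline\sigma_j)_j$, it forces the vectors $a_{ji}$ with $i<\lceil m_j/2\rceil$ to be linearly independent. At an index of high order, these are about half of the vectors occurring in (HLICQ).

**Example 3.3.** In Example 3.1, let $M_I$ denote the principal submatrix of $M=\nabla f(0)$ with index set $I$. The vertices are $2$, $3$ and $10/3$. Hence $S$ is strongly regular if and only if
$$\det M_{\{2,3,4\}},\qquad\det M_{\{3,4\}},\qquad\det\big(M_{\{3,4\}}+\operatorname{diag}(1/2,0)\big)$$
have the same nonzero sign.

**Example 3.4.** Let $T=[-1,1]$, $\bar x=0$ and $\lambda_1>0$. For $F=x_0+x_1t-t^4$ on $\mathbb R^2$, condition (HLICQ) fails. Nevertheless $A_\sigma$ is the identity at both vertices, so $\mathcal K$ is strongly regular for every $f$.

For $F=x-t^4$ on $\mathbb R$, the matrix $A_\sigma$ has a zero row, so $\mathcal K$ never has the Aubin property. This is so although $C=\mathbb R_-$ and the single active gradient is nonzero.

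Finally, let $\varphi$ be a $C^2$ function with $-\nabla\varphi(\bar x)=\sum_j\lambda_ja_{j0}$. Recall that $\bar x$ is a *tilt-stable* local minimizer of $\varphi$ on $C$ if the minimizer of $\varphi-\langle y,\cdot\rangle$ over a small neighbourhood of $\bar x$ in $C$ is unique and Lipschitz in $y$ near $0$, and equals $\bar x$ at $y=0$. Put $I_+:=\{j\mid\lambda_j>0\}$. Let $I_2$ and $I_4$ consist of the $j\in I_+$ for which $t_j$ is interior and $m_j=2$ or $m_j\ge4$, respectively.

**Corollary 3.1.** *Under (FO) and (HLICQ), $\bar x$ is a tilt-stable local minimizer of $\varphi$ on $C$ if and only if*
$$\langle h,(\nabla^2\varphi(\bar x)+H)h\rangle+\sum_{j\in I_2}\frac{\lambda_j}{2c_j}\langle a_{j1},h\rangle^2>0$$
*for all $h\ne0$ with $\langle a_{j0},h\rangle=0$ $(j\in I_+)$ and $\langle a_{j1},h\rangle=0$ $(j\in I_4)$.*

*Proof.* By (13) with $z=0$ and the independence of the $a_{j0}$, the sum of $\varphi$ and the indicator function of $C$ is strongly amenable. Hence it is prox-regular and subdifferentially continuous ([17], Proposition 13.32). By [15], Theorem 1.3, tilt stability is then equivalent to
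$$\langle h,\nabla^2\varphi(\bar x)h+x^*\rangle>0\quad\text{for all }h\ne0,\ x^*\in D^*N_C(\bar x,-\nabla\varphi(\bar x))(h).$$

Insert (11). The constraints $\underline\sigma_j\le\sigma_j$ force $h$ into the stated subspace. On the subspace (5) we have $\langle\eta,w\rangle=\gamma w_d^2\ge0$. For $j\in I_2$, the only possibility is $d=1$ and $\gamma=\lambda_j/(2c_j)$. So the stated expression is a lower bound for the left-hand side. For every $h$ in the stated subspace, this bound is attained by choosing $\sigma_j=\underline\sigma_j$. □

## Appendix

**Proof of Lemma 2.1.** The projection $\Pi$ onto $P$ is the gradient of $g(y):=\frac12\|y\|^2-\frac12\operatorname{dist}(y,P)^2$. Fix $u$ and put $\psi:=\langle u,\Pi\rangle$. The $C^1$ functions
$$g_\varepsilon(y):=\varepsilon^{-1}\big(g(y+\varepsilon u)-g(y)\big)$$
converge uniformly to $\psi$ as $\varepsilon\downarrow0$.

Let $z$ be a Fréchet subgradient of $\psi$ at $y$. There is a $C^1$ function $\phi$ with $\nabla\phi(y)=z$ such that $\psi-\phi$ has a strict local minimum at $y$. Then $g_\varepsilon-\phi$ has local minimizers $y_\varepsilon\to y$, and
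$$\varepsilon^{-1}\big(\Pi(y_\varepsilon+\varepsilon u)-\Pi(y_\varepsilon)\big)=\nabla\phi(y_\varepsilon)\to z.$$
So $z\in D_*\Pi(y)(u)$. Passing to limits, we obtain $D^*\Pi(y)(u)=\partial\psi(y)\subseteq D_*\Pi(y)(u)$.

The graph of $\Pi$ is the image of $\operatorname{gph}N_P$ under $(b,\mu)\mapsto(b+\mu,b)$. Therefore $\eta\in D^*N_P(b,\mu)(w)$ is equivalent to $-w\in D^*\Pi(b+\mu)(-w-\eta)$. By the inclusion just proved, $(-w,-\eta)\in\operatorname{gph}D_*N_P(b,\mu)$. This graph is symmetric, and the assertion follows. □

**Lemma 3.2.** *In the setting of Section 3.2, with $\ell\le k$, the set $\mathcal D_\lambda:=\operatorname{gph}D^*N_P(0,\lambda\delta_0)$ contains $\mathcal S^*$.*

*Proof.* The set $\mathcal D_\lambda$ contains all limits of elements of the co-derivative graphs at points tending to $(0,\lambda\delta_0)$. We construct suitable points.

*Step 1: test points.* Suppose that the zeros of $p=p_b$ in the interior of $J$ are double, and that a zero at the endpoint, if any, is simple. Near $b$, the set $P$ is then described by one smooth inequality for each zero $\tau$. For interior $\tau$, the constraint function is the local maximum value of $b(t)-t^m$ near $\tau$. Its gradient is $\delta_\tau$, and its Hessian is $\delta_\tau'\otimes\delta_\tau'/p''(\tau)$. At the endpoint, the constraint function is $b(0)$.

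The gradients are independent. By (2) and (3), the co-derivative graph at $(b,\sum\lambda_\tau\delta_\tau)$ contains every pair $(w,\eta)$ with
$$\eta=\sum_\tau\beta_\tau\delta_\tau+\sum_{\tau\in\operatorname{int}J}\lambda_\tau\frac{w'(\tau)}{p''(\tau)}\delta_\tau',\tag{16}$$
provided that at each zero $\tau$
$$w(\tau)=0\qquad\text{or}\qquad\lambda_\tau=0,\ \ w(\tau)>0,\ \ \beta_\tau\ge0.\tag{17}$$

For $\varepsilon>0$ and an integer $e\ge0$, put
$$\rho:=\prod_{i=1}^e(t-i\varepsilon),\qquad p:=q_\ell\,\rho^2r,\qquad(q_0,q_1,q_2):=(1,t,t^4).$$
Here $r$ is the power of $t+\varepsilon^2$ (if $J=\mathbb R_+$) or of $t^2+\varepsilon^4$ (if $J=\mathbb R$) that makes $\deg p=m$. This requires $\deg q_\ell+2e\le m$. Let $\mu=\lambda_0\delta_0+\lambda_1\delta_\varepsilon$, where $\lambda_0=0$ if $\ell=0$ and $\lambda_0>0$ otherwise. If $e=0$, take $\lambda_1=0$ and omit the corresponding term below.

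We claim that the co-derivative graph at this point contains every pair $(w,\eta)$ such that $t^\ell$ divides $w$, condition (17) holds at $\varepsilon,\dots,e\varepsilon$, and
$$\eta=\eta^0+\sum_{i=1}^e\beta_{i\varepsilon}\delta_{i\varepsilon}+\lambda_1\frac{w'(\varepsilon)}{p''(\varepsilon)}\delta'_\varepsilon ,\tag{18}$$
where $\eta^0$ is any functional vanishing on the multiples of $t^\ell$.

For $\ell\le1$, this is (16). For $\ell=2$, replace $t^4$ by $t^2(t^2+\zeta)$ with $\zeta>0$, and replace $w$ by $w+\alpha t\rho$. The coefficient of $\delta_0'$ in (16) is then $\lambda_0\alpha/(2\zeta\rho(0)r(0))$. It takes any prescribed value for a suitable $\alpha=O(\zeta)$. Letting $\zeta\downarrow0$ proves the claim.

Now let $(w,\eta)\in L^*(\sigma)$, where $\sigma=d+\gamma/(1+\gamma)\in\Sigma$, and write $w=t^du$.

*Step 2: $d>\ell$.* Take $e=d-\ell$. The degree requirement holds unless $\lambda=0$, $m$ is odd and $d=k$; we postpone this case to Step 4. If $d=k$ and $\bar\gamma>0$, we may assume $\gamma<\bar\gamma$, since $\mathcal D_\lambda$ is closed.

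Put $\omega:=t^\ell\rho$ and $w^\varepsilon:=\omega u$, so that $w^\varepsilon\to w$. Choose
$$\lambda_1:=2\gamma\,(p/\omega^2)(\varepsilon)=2\gamma\,\varepsilon^{m-2d}(1+o(1)).$$
If $d<k$, then $\lambda_1\to0$. If $d=k$, then either $\gamma=\lambda_1=0$ or $\lambda_1\to2\gamma<\lambda$. Taking $\lambda_0:=\lambda-\lambda_1$ when $\ell>0$, we obtain test points tending to $(0,\lambda\delta_0)$.

The first two terms of (18) run through all functionals that vanish on the multiples of $\omega$. The last term, formed with $w^\varepsilon$, takes the value $\gamma u(\varepsilon)g(\varepsilon)$ at $\omega g$. So we may choose $\eta^\varepsilon$ with
$$\eta^\varepsilon(t^i)=\eta_i\quad(i<d),\qquad\eta^\varepsilon(\omega g)=\gamma u(\varepsilon)g(\varepsilon)\quad(\deg g<m-d).\tag{19}$$
Since $\omega\to t^d$, it follows from (5) that $\eta^\varepsilon\to\eta$.

*Step 3: $d=\ell$.* For $\gamma=0$, use (18) with $e=0$ and $\lambda_0=\lambda$.

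Next let $\gamma=\bar\gamma>0$ and $\ell=k$, so that $m=2\ell$. Use (16) with $p=\rho^2$, $e=\ell$, $\mu=\lambda\delta_\varepsilon$ and $w^\varepsilon=\rho u$. This gives (19) with $\omega=\rho$.

In all remaining cases $w_\ell\ge0$. If $w_\ell=0$, then $(w,\eta)\in L(\ell)$, which has been treated. So let $w_\ell>0$.

If $\deg q_\ell+2\le m$, use (18) with $e=1$, $\lambda_0=\lambda$, $\lambda_1=0$, $w^\varepsilon=w$ and $\beta_\varepsilon=\gamma u(\varepsilon)\varepsilon^{-\ell}$. Condition (17) holds for small $\varepsilon$, and we obtain (19) with $\omega=t^\ell$. This leaves three cases.

- $(\ell,m)=(0,1)$. This is (3).

- $(\ell,m)=(1,2)$. Near $(0,\lambda\delta_0)$, the graph of $N_P$ consists of the pairs $(-\zeta t,\lambda'\delta_0)$ with $\zeta\ge0$ and $(2\tau t-\tau^2,\lambda'\delta_\tau)$ with $\tau\ge0$. Its tangent cone has the same polar as the four directions $\pm(0,\delta_0)$, $(-t,0)$ and $(2t,\lambda\delta_0')$. Thus $(\eta,-w)$ is a Fréchet normal whenever $w_0=0$ and $0\le2\eta_1\le\lambda w_1$. Our pair satisfies these conditions.

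- $(\ell,m)=(2,4)$. Use (16) with $p=t^2(t-\varepsilon)^2$, $\mu=\lambda\delta_0$ and
$$\eta^\varepsilon:=\eta_0\delta_0+\eta_1\delta_0'+\eta_2\varepsilon^{-2}(\delta_\varepsilon-\delta_0-\varepsilon\delta_0'),\qquad w^\varepsilon:=w+\tfrac2\lambda(\varepsilon^2\eta_1-\varepsilon\eta_2)\,t.$$
The coefficient of $\delta_0'$ is the one required by (16), because $p''(0)=2\varepsilon^2$. Moreover, $\beta_\varepsilon=\eta_2\varepsilon^{-2}>0$. Since $\gamma<\lambda/2$, we also have
$$w^\varepsilon(\varepsilon)=\varepsilon^2\big((1-2\gamma/\lambda)w_2+O(\varepsilon)\big)>0$$
for small $\varepsilon$. So (17) holds, and $(w^\varepsilon,\eta^\varepsilon)\to(w,\eta)$.

*Step 4: the postponed case.* If $\lambda=0$, $m$ is odd and $d=k$, then $\sigma=k$. Steps 2 and 3 show that $L(k)\subseteq\mathcal D_{\lambda'}$ for all $\lambda'>0$. Letting $\lambda'\downarrow0$ gives $L(k)\subseteq\mathcal D_0$. □
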